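# Exact Concentration Exponents for the Estimation of Spectral Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pandey, Prashanth and Bhat proved an exponential upper bound for the error of a trapezoidal estimate of a spectral risk measure (SRM), for bounded distributions whose density is bounded below. We determine the exponent of this error probability for every distribution, sample size and accuracy. The result covers every non-negative combination of order statistics, and hence both the trapezoidal and the plug-in estimate. The logarithm of the probability equals $-I+O(\sqrt{\kappa I}+\kappa)$, where $I$ is a finite-sample relative entropy rate and $\kappa$ depends only on the weights. For the trapezoidal rule with $m$ sub-intervals, $\kappa=O(\log 2m)$. For the plug-in estimate of the usual SRMs, $\kappa$ is bounded. The order of the remainder cannot be improved in general.

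## 1 Introduction

A spectral risk measure [2] evaluates a random loss $X$ by averaging its value-at-risk (VaR) over all levels:
$$\mathrm S=\int_0^1\varphi(\beta)\,\mathrm V_\beta(X)\,d\beta .$$
Here $\varphi\ge0$ is the risk-aversion function. Conditional value-at-risk (CVaR) is the case in which $\varphi$ is a normalized indicator of an interval $(\alpha,1)$.

Pandey, Prashanth and Bhat [14] estimate $\mathrm S$ from $n$ i.i.d. samples by applying the trapezoidal rule to empirical quantiles. Their main theorem bounds the probability of an error larger than $\epsilon$ by a multiple of $\epsilon^{-1}\exp(-cn\epsilon^2)$, with a smaller prefactor under more smoothness. It requires bounded support, a density bounded below, bounded $\varphi$ and $\varphi'$, and a fine enough grid. The constant $c$ depends on the density and is not identified. They treat Gaussian and exponential losses separately, and leave wider classes of distributions and lower bounds as open problems.

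This paper makes three contributions. First, we prove upper and lower bounds on the error probability of their estimate whose exponents agree, including the leading constant. The bounds need no assumption on the distribution, the grid or the smoothness of $\varphi$, and they also cover the plug-in estimate. Second, we bound the remainder in terms of the weights alone and show that its order is attained. Third, we evaluate the exponent for bounded, Gaussian, exponential and Pareto-type losses, allowing unbounded $\varphi$ in the last three cases.

Several upper bounds have appeared since [14]. Prashanth and Bhat [16] handle bounded $\varphi$ under tail assumptions through the Wasserstein distance. Bartl and Tangpi [4], Liang and Luo [11] and Kania [10] obtain bounds for wider families of risk measures under moment or boundedness assumptions. Bartl and Eckstein [3] construct a different CVaR estimator whose deviations have the optimal order when the quantile function is locally Lipschitz. These results do not identify the exponent for a given distribution.

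Exact exponents for combinations of order statistics are known in the limit $n\to\infty$, for a fixed distribution and under conditions on the tails and weights. See [5, 7, 8] for large deviations and [18] for moderate deviations. The closest distribution-free, two-sided result that we know is due to Hahn and Klass [9]. For sums of arbitrary i.i.d. variables, they determine the exponent up to a factor of two. An SRM estimate is in general a nonlinear function of the empirical distribution, and this nonlinearity is the main difficulty here. Proposition 2(i) shows that it affects the answer.

Section 2 fixes notation, Section 3 states the main theorem, and Section 4 specializes it. Section 5 contains the proofs and Section 6 concludes. The auxiliary lemmas and the two propositions are proved in the appendices.

## 2 Preliminaries

Let $P$ be the law of $X$ and $F$ its distribution function. For a law $Q$, put $\mathrm V_\beta(Q)=\inf\{x:Q(-\infty,x]\ge\beta\}$, and write $q(\beta)=\mathrm V_\beta(P)$. We assume that $\mathrm S$ is finite. Relative entropy is denoted by $\mathrm{KL}(Q\|P)$.

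Let $X_{(1)}\le\dots\le X_{(n)}$ be the order statistics of $n$ i.i.d. samples from $P$, and set $N=n+1$. The letters $C,c$ denote positive absolute constants that may change from line to line, and $x_+=\max(x,0)$.

## 3 Arbitrary distributions

### 3.1 Estimation scheme

We consider estimates of the form
$$\widehat{\mathrm S}=\sum_{k=1}^n a_kX_{(k)},\qquad a_k\ge0. \tag{1}$$
The *plug-in estimate* has $a_k=\int_{(k-1)/n}^{k/n}\varphi$. The *trapezoidal estimate* of [14], for finite-valued $\varphi$, is
$$\widehat{\mathrm S}_{n,m}=\frac{\varphi(0)X_{(1)}+\varphi(1)X_{(n)}}{2m}+\frac1m\sum_{j=1}^{m-1}\varphi(j/m)\,X_{(\lceil nj/m\rceil)},$$
where the empirical quantile at level $0$ is read as the sample minimum.

Applying the same weights to the exact quantiles of a law $Q$ gives
$$T(Q)=\sum_{k=1}^n a_k\mathrm V_{k/N}(Q).$$
The exponents for overestimation and underestimation are
$$I_\pm(\epsilon)=N\inf\{\mathrm{KL}(Q\|P):\ \pm(T(Q)-\mathrm S)>\epsilon\}, \tag{2}$$
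with $\inf\emptyset=\infty$. It matters that (2) uses $T$ rather than the SRM of $Q$. With the latter, the infimum can vanish for every $\epsilon$ when $P$ is heavy-tailed.

The remainder counts the scales on which the cumulative weight fails to be locally linear. Put $A(k)=a_1+\dots+a_k$, $A(0)=0$ and $d_k=\min(k,n-k)$.

**Definition.** An index $1\le k\le n-1$ is *flat* if there is a number $\alpha_k\ge0$ such that
$$|A(l)-A(k)-\alpha_k(l-k)|\le\alpha_kd_k^{0.4}\quad\text{for all integers $l$ with } |l-k|\le d_k^{0.6}. \tag{3}$$
Let $\kappa$ be one plus the number of dyadic ranges $[2^j,2^{j+1})$ that contain $d_k$ for some non-flat $k$.

We call $\varphi$ *regular* if there are $\beta_0\in(0,1/2)$ and $D<\infty$ such that, on $(0,\beta_0)\cup(1-\beta_0,1)$, it is locally absolutely continuous and
$$|\varphi'(\beta)|\le \frac{D\,\varphi(\beta)}{\min(\beta,1-\beta)}.$$
No smoothness is required elsewhere. The CVaR, exponential and power risk-aversion functions are regular. So is every Lipschitz $\varphi\ge0$ with $\varphi(0)\varphi(1)>0$.

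### 3.2 Concentration bounds

**Theorem 1 (SRM concentration: general case).** *There is an absolute constant $C$ with the following property. For every law $P$, every $n\ge1$, every estimate (1), every $\epsilon\in\mathbb R$ and either sign,*
$$\exp\Big(-\big(\sqrt{I_\pm(\epsilon)}+C\sqrt\kappa\big)^2\Big)\le\mathbb P\big(\pm(\widehat{\mathrm S}-\mathrm S)>\epsilon\big)\le\exp\Big(-\big(\sqrt{I_\pm(\epsilon)}-C\sqrt\kappa\big)_+^2\Big).$$

*Proof.* See Section 5.1.

**Proposition 1 (Size of $\kappa$).** *Always $\kappa\le1+\log_2n$. Moreover:*

*(i) For the trapezoidal estimate and any $\varphi\ge0$, we have $\kappa\le C\log(2m)$.*

*(ii) If $\varphi$ is regular, then $\kappa\le C_\varphi$ for the plug-in estimate, and $\kappa\le C_\varphi+C\log(1+n/m)$ for the trapezoidal estimate. Here $C_\varphi$ depends only on $\beta_0$ and $D$.*

*Proof.* See Appendix B.

Thus, for regular $\varphi$, the plug-in estimate and the trapezoidal estimate with $m\ge n$ satisfy
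$$\log\mathbb P\big(\pm(\widehat{\mathrm S}-\mathrm S)>\epsilon\big)=-I_\pm(\epsilon)+O_\varphi\big(1+\sqrt{I_\pm(\epsilon)}\big), \tag{4}$$
uniformly in $P$, $n$ and $\epsilon$. No logarithm of $n$ appears, so (4) is sharp even when the probability decays only polynomially in $n$, or more slowly.

Theorem 1 says that the *gap* $\big|\sqrt{\log(1/\mathbb P)}-\sqrt{I_\pm}\big|$ is at most $C\sqrt\kappa$. The factor $\sqrt\kappa$ is needed, and the gap need not vanish for large exponents.

**Proposition 2 (Sharpness).**

*(i) For the trapezoidal estimate with $\varphi\equiv1$ and any $m\ge2$, there are a bounded law and an $\epsilon$ for which the gap tends to $\sqrt{\log m}$ as $n\to\infty$.*

*(ii) For the plug-in estimate of CVaR at level $1/2$, there are instances with arbitrarily large finite $I_+$ and gap at least $1/2$.*

*Proof.* See Appendix B.

**Remark.** In the setting of [14], $\varphi\le C_1$ and the density is at least $1/\delta_1$ on a supporting interval. By Pinsker's inequality, replacing $P$ with $Q$ moves each quantile by at most $\delta_1\sqrt{\mathrm{KL}(Q\|P)/2}$. Hence
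$$I_\pm(\epsilon)\ge \frac{2N\,(\epsilon-|T(P)-\mathrm S|)_+^2}{\delta_1^2C_1^2}.$$
Theorem 1 and Proposition 1(i) then give a bound of the type proved there, with a prefactor polynomial in $m$. By the lower bound in Theorem 1, no valid upper bound can have an exponent exceeding $(\sqrt{I_\pm}+C\sqrt\kappa)^2$.

The proof allows any real number in place of $\mathrm S$. It therefore also covers the truncated estimate of [14], with $P$ the law of a truncated sample.

## 4 Bounded, Gaussian, exponential and heavy-tailed distributions

### 4.1 Distributions with bounded support

Let
$$\sigma^2=\iint\varphi(F(x))\varphi(F(y))\big(F(\min(x,y))-F(x)F(y)\big)\,dx\,dy.$$
The next result is a finite-sample counterpart of Cramér-type theorems such as [18]. It needs no density.

**Corollary 1 (SRM concentration: bounded case).** *Let $|X|\le B$ and $0\le\varphi\le C_1$, with $B,C_1>0$, and let $\varphi$ be $C_2$-Lipschitz. For $u\ge1$, put $\Delta=CB(C_1+C_2)(u/n+1/m)$. Then*
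$$\mathbb P\big(\pm(\widehat{\mathrm S}_{n,m}-\mathrm S)>\sigma\sqrt{2u/N}+\Delta\big)\le e^{-(\sqrt u-C\sqrt\kappa)_+^2},$$
$$\mathbb P\big(\pm(\widehat{\mathrm S}_{n,m}-\mathrm S)>\sigma\sqrt{2u/N}-\Delta\big)\ge e^{-(\sqrt u+C\sqrt\kappa)^2}.$$

*Proof.* See Section 5.2.

### 4.2 Distributions with unbounded support

When $\varphi$ is unbounded, the exponent can be sublinear in $n$ even for Gaussian losses.

**Corollary 2 (SRM concentration: unbounded case).** *Let $\varphi(\beta)=\gamma(1-\beta)^{\gamma-1}$ with $0<\gamma\le1$, and put $\omega_k=k^\gamma-(k-1)^\gamma$ for $k\ge1$. Let $\widehat{\mathrm S}$ be the plug-in estimate, assume $\mathbb E(-X)_+<\infty$, and fix $\epsilon>0$.*

*(i) Suppose that $-\log\mathbb P(X>x)\sim(x/B)^p$, with $p\ge1$ and $\gamma p<1$. With $1/p+1/p^*=1$, as $n\to\infty$,*
$$-\log\mathbb P(\widehat{\mathrm S}-\mathrm S>\epsilon)\sim\Big(\frac{\epsilon}{B\|\omega\|_{p^*}}\Big)^pn^{\gamma p}.$$

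*(ii) Suppose that $-\log\mathbb P(X>x)\sim\rho\log x$, with $\rho\gamma>1$. Then $\mathbb P(\widehat{\mathrm S}-\mathrm S>\epsilon)=n^{1-\rho\gamma+o(1)}$.*

*Proof.* See Section 5.3.

For a standard Gaussian loss and $\gamma<1/2$, the exponent is $\epsilon^2n^{2\gamma}/(2\sum_k\omega_k^2)$. For an exponential loss with rate $\lambda$ and $\gamma<1$, it is $\lambda\epsilon n^\gamma$.

## 5 Convergence proofs

### 5.1 Proof of Theorem 1

We treat the extreme order statistics by combinatorial arguments and the remaining ones by Gaussian approximation. In the Gaussian part, all flat indices together impose a single linear constraint, and this is why no $\log n$ appears. A small deterministic shift absorbs the approximation errors.

**Configurations.** A *configuration of length $b$* is a vector $0=v_0<v_1<\dots<v_b=b$. Inequalities between configurations are coordinatewise. Let $G_v$ be the piecewise linear function with $G_v(v_k)=k$, and put $D_v(y)=G_v(y)-y$. With $f(x)=x-1-\log x$ and $\eta(x)=x\log x-x+1$, the *energy* of $v$ is the classical log-spacings statistic
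$$\mathcal E(v)=-\sum_k\log(v_k-v_{k-1})=\sum_kf(v_k-v_{k-1})=\int_0^b\eta(G_v').$$
Jensen's inequality and the bound $\eta(1+\theta)\ge\theta^2/(2+|\theta|)$ give
$$|D_v(y)-D_v(y')|\le\sqrt{2|y-y'|\,\mathcal E(v)}+\mathcal E(v). \tag{5}$$

The *uniform configuration* $U$ is formed by $b-1$ independent uniform points of $[0,b]$.

Cutting a configuration at fixed indices produces *pieces*, each rescaled affinely to be a configuration. Then $\mathcal E(v)$ is the sum of the energies of the pieces and the energy of the configuration that interpolates linearly between the cut points. The pieces of $U$ are uniform configurations, independent of each other and of the cut points.

**Reduction.** For $v$ of length $N$, let $L(v)=\sum_ka_kq(v_k/N)$. Then $\widehat{\mathrm S}$ has the law of $L(U)$. For every finite $u$,
$$\{T(Q):N\,\mathrm{KL}(Q\|P)\le u\}=\{L(v):\mathcal E(v)\le u\}. \tag{6}$$

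To see this, given $v$, put mass $1/N$ uniformly on each interval $(v_{k-1}/N,v_k/N)$, and let $Q$ be the image of this law under $q$. Then $T(Q)=L(v)$ and $N\,\mathrm{KL}(Q\|P)\le\mathcal E(v)$. Conversely, given $Q\ll P$, let $v_k/N$ be the $k/N$-quantile of the density $(dQ/dP)\circ q$ on $(0,1)$. Then $L(v)=T(Q)$, and Jensen's inequality gives $\mathcal E(v)\le N\,\mathrm{KL}(Q\|P)$.

From now on we use only that $q$ is non-decreasing. Replacing $q(s)$ by $-q(1-s)$ and reversing the weights preserves $\kappa$, so it suffices to treat lower tails. Fix $t$ and put
$$I=\inf\{\mathcal E(v):L(v)<t\}.$$
If $I=\infty$, the event $\{L(U)<t\}$ is empty. Otherwise let $R=I+R_0\kappa$, where $R_0$ is a sufficiently large absolute constant. We shall prove
$$\big|\log\mathbb P(L(U)<t)+I\big|\le C\sqrt{R\kappa}. \tag{7}$$
The right side is at most $C'(\sqrt{I\kappa}+\kappa)$, so (7) implies the theorem.

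**The extreme order statistics.** Lemmas 1–5 are proved in Appendix A.

**Lemma 1.** *Let $e_1,\dots,e_b$ be i.i.d. standard exponentials, with $b\le R^{31}$. Let $\hat e_k$ be the increments of the greatest convex minorant of their partial sums. Then*
$$\mathbb E\exp\Big((1-R^{-1/2})\sum_kf(\hat e_k)\Big)\le e^{C\sqrt R}.$$
*The same bound holds for every $b$ if each $\hat e_k$ is replaced by the average of $e_1,\dots,e_b$.*

**Lemma 2.** *If $v$ has length $b\le R^{31}$ and $\mathcal E(v)\le R$, then $\mathbb P(U\le v)\ge\exp(-\mathcal E(v)-C\sqrt R)$.*

The spacings of $U$ are normalized i.i.d. exponentials. Also, $\sum_kf(\lambda x_k)$ is minimized over $\lambda>0$ when the numbers $\lambda x_k$ have average one. Lemma 1 therefore has the following consequence. Cut the index range into at most three blocks. On each block, replace $U$ by its chord or, if the block has length at most $R^{31}$, by its convex minorant. The energy $Y$ of the resulting configuration satisfies
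$$\mathbb E\exp\big((1-R^{-1/2})Y\big)\le e^{C\sqrt R}. \tag{8}$$

Choose an integer $K\in[R^{20},R^{30}]$ such that every $k$ with $K/2\le d_k<4K$ is flat. If there is no such integer, then $\kappa\ge c\log R$, and we take any integer $K$ in this interval.

If $N\le10K$, then (7) follows at once. On $\{L(U)<t\}$, the convex minorant $\hat U\le U$ has $L(\hat U)<t$, so its energy is at least $I$. Markov's inequality and (8) give the upper bound. Lemma 2, applied to some $v$ with $L(v)<t$ and $\mathcal E(v)\le I+1$, gives the lower bound.

Assume henceforth that $N>10K$. Put $M=N-2K$ and $d(y)=\min(y,N-y)$. The *ends* of a configuration $v$ of length $N$ are its coordinates with $k\le K$ or $k\ge N-K$. Its *middle* $\bar v$ is the piece between the indices $K$ and $N-K$.

**The middle.** Let $\mathbb H=\{g\in\mathbb R^M:\sum_ig_i=0\}$, with Euclidean norm $|\cdot|$. For $g\in\mathbb H$, let $W_g:[0,M]\to\mathbb R$ interpolate the partial sums of $g$ linearly.

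**Lemma 3.** *(i) There is a standard Gaussian vector $\xi$ in $\mathbb H$, with $(\bar U,\xi)$ independent of the ends of $U$, such that the event*
$$\mathcal G=\big\{|D_{\bar U}(r)-W_\xi(r)|\le d(K+r)^{0.2}\text{ and }|W_\xi(r)|\le d(K+r)^{0.55}\text{ for all }r\in[0,M]\big\}$$
*has probability at least $1-e^{-cR^2}$.*

*(ii) For each $h\in\mathbb H$ with $|h|^2/2\le R$, there is a configuration $\bar w$ of length $M$ with $\mathcal E(\bar w)\le|h|^2/2+1$ and $\|D_{\bar w}-W_h\|_\infty\le K^{0.2}$. Conversely, for each $\bar w$ with $\mathcal E(\bar w)\le R$, there is $h\in\mathbb H$ with $|h|^2/2\le\mathcal E(\bar w)+1$ and the same uniform bound.*

**Lemma 4.** *Let $\nu$ be a finite positive measure on $[0,M]$. Let $\mathcal I\subset\{1,\dots,M-1\}$ be such that the numbers $\min(i,M-i)$, $i\in\mathcal I$, lie in at most $J\ge1$ dyadic ranges. Define the cone*
$$\mathcal C=\Big\{g\in\mathbb H:\ W_g\ge0\text{ on }\mathcal I,\ \int W_g\,d\nu\ge0\Big\}.$$

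*(i) The element of least norm in $\xi+\mathcal C$ has norm at most $C\sqrt J+\sqrt{2Z}$, where $Z\ge0$ and $\mathbb P(Z>x)\le e^{-x}$ for all $x\ge0$.*

*(ii) For every $h\in\mathbb H$, we have $\mathbb P(\xi-h\in\mathcal C)\ge\exp\big(-(|h|+C\sqrt J)^2/2\big)$.*

**Lemma 5.** *For each $v$ of length $N$ with $\mathcal E(v)\le R$, there is a configuration $v^-\le v$ with $\mathcal E(v^-)\le\mathcal E(v)+2$ and*
$$G_{v^-}(y)\ge G_v(y)+\tfrac14d(y)^{0.45}\quad\text{whenever }d(y)\ge K/2.$$

**Comparing values of $L$.** Call $(y_1,y_2)$ *admissible* if $|y_1-K|$ and $|y_2-(N-K)|$ are at most $K^{0.55}$. By (5), the cut points $(v_K,v_{N-K})$ are admissible whenever $\mathcal E(v)\le R$.

For an admissible pair, let $r(y)=M(y-y_1)/(y_2-y_1)$. On $[y_1,y_2]$ we have
$$|K+r(y)-y|\le K^{0.55},\qquad K\le d(K+r(y))\le2d(y). \tag{9}$$
Every $v$ with these cut points satisfies, on the same interval,
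$$G_v(y)=K+r(y)+D_{\bar v}(r(y)). \tag{10}$$

Let $\mathcal F=\{y\in[y_1,y_2]:\lfloor y\rfloor\text{ is flat}\}$. We attach to the pair the cone $\mathcal C$ of Lemma 4, with the following data:

- $\nu$ is the image of $\alpha_{\lfloor NF(x)\rfloor}\mathbf 1\{NF(x)\in\mathcal F\}\,dx$ under $x\mapsto r(NF(x))$. It is finite because these $x$ form a bounded set.
- $\mathcal I$ consists of the $i\in\{1,\dots,M-1\}$ with $|i-r(y)|<1$ for some $y\in[y_1,y_2]\setminus\mathcal F$.

We may take $J=C\kappa$. Indeed, by (9), each $i\in\mathcal I$ satisfies
$$\min(i,M-i)=d_k-K+O(K^{0.55})$$
for some non-flat $k$ with $d_k\ge K/2$. If $d_k\ge4K$, this number lies in $[d_k/2,d_k]$, which accounts for at most $2\kappa$ ranges. The case $d_k<4K$ accounts for at most $C\log K$ ranges. By the choice of $K$, it occurs only when $\kappa\ge c\log R$.

Let $c_v(x)=\#\{1\le k\le n:q(v_k/N)\le x\}$. This count includes every $k$ with $v_k<NF(x)$ and no $k$ with $v_k>NF(x)$. Hence
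$$G_v(NF(x))-1\le c_v(x)\le G_v(NF(x)). \tag{11}$$

**Lemma 6.** *Fix an admissible pair and its cone $\mathcal C$. Let $v,w$ be any configurations of length $N$ such that*

*(a) $c_w(x)\ge c_v(x)$ whenever $NF(x)\notin[y_1,y_2]$;*

*(b) $|D_v|\le5d^{0.55}$ and $|D_w|\le5d^{0.55}$ on $[y_1,y_2]$;*

*(c) $G_w-G_v\ge W_g\circ r+\frac18d^{0.45}$ on $[y_1,y_2]$, for some $g\in\mathcal C$.*

*Then $L(w)\le L(v)$.*

*Proof.* Writing each difference of quantiles as an integral of indicators gives
$$L(v)-L(w)=\int\big[A(c_w(x))-A(c_v(x))\big]\,dx.$$
Let $y=NF(x)$. If $y\notin[y_1,y_2]$, the integrand is non-negative by (a). If $y\in[y_1,y_2]\setminus\mathcal F$, then $W_g(r(y))\ge0$, and the integrand is non-negative by (c) and (11).

If $y\in\mathcal F$, put $k=\lfloor y\rfloor$. By (b) and (11), both counts are within $d_k^{0.6}$ of $k$. By (3), (11) and (c), the integrand is at least
$$\alpha_k\big(G_w(y)-G_v(y)-1-2d_k^{0.4}\big)\ge\alpha_kW_g(r(y)).$$
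Therefore $L(v)-L(w)\ge\int W_g\,d\nu\ge0$. ∎

By (5), the bound in (b) holds for every configuration of energy at most $2R$. By (9) and (10), it also holds on $\mathcal G$ for every configuration with cut points $(y_1,y_2)$ and middle $\bar U$. Each configuration to which we apply Lemma 6 is of one of these two kinds.

**Proof of the upper bound in (7).** Replace $U$ by its convex minorant on each of the two end blocks, and by its chord in the middle. Call the result $w^\circ$ and put $Y=\mathcal E(w^\circ)$. Then $Y$ depends only on the ends of $U$ and satisfies (8).

If $Y\le R$, the pair $(U_K,U_{N-K})$ is admissible. In that case let $h$ be the element of least norm in $\xi+\mathcal C$, for the cone of this pair. If $Y>R$, put $h=0$. We claim that
$$Y+|h|^2/2\ge I-3\quad\text{on }\mathcal G\cap\{L(U)<t\}. \tag{12}$$

Suppose not. Let $w$ have the ends of $w^\circ$ and the middle obtained from $h$ by Lemma 3(ii). Then $\mathcal E(w)<I-2$, so $\mathcal E(w^-)<I$.

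We apply Lemma 6 to $U$ and $w^-$. Condition (a) holds because $w^-\le w$, while $w$ has the same cut points as $U$ and its ends lie below those of $U$. By Lemma 5, Lemma 3, (9) and (10),
$$G_{w^-}-G_U\ge\tfrac14d^{0.45}+W_{h-\xi}\circ r-2(2d)^{0.2}\quad\text{on }[y_1,y_2].$$
This gives (c) with $g=h-\xi$. Thus $L(w^-)\le L(U)<t$, which contradicts the definition of $I$ and proves (12).

Apply Lemma 4(i) conditionally on the ends, with $Z=0$ when $Y>R$. It gives
$$\sqrt{Y+|h|^2/2}\le\sqrt{Y+Z}+C\sqrt\kappa,\qquad \mathbb E\,e^{(1-R^{-1/2})(Y+Z)}\le\sqrt R\,e^{C\sqrt R}.$$
By (12) and Markov's inequality,
$$\mathbb P(L(U)<t)\le e^{-cR^2}+\mathbb P\big(Y+Z\ge I-C\sqrt{R\kappa}\big)\le\exp\big(-I+C'\sqrt{R\kappa}\big).$$

**Proof of the lower bound in (7).** Choose $v$ with $L(v)<t$ and $\mathcal E(v)\le I+1$, and put $w=v^-$. Then $\mathcal E(w)\le I+3\le R$. Let $\mathcal C$ be the cone of $(y_1,y_2)=(w_K,w_{N-K})$, and obtain $h$ from $\bar w$ by Lemma 3(ii).

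Let $\Omega_1=\mathcal G\cap\{\xi-h\in\mathcal C\}$. The lower bound in Lemma 4(ii) is at least $e^{-CR}$, which exceeds $2e^{-cR^2}$ for large $R_0$. Hence
$$\mathbb P(\Omega_1)\ge\exp\big(-\mathcal E(\bar w)-C\sqrt{R\kappa}\big). \tag{13}$$

Let $z$ have the ends of $w$ and the middle $\bar U$. When $NF(x)\notin[y_1,y_2]$, we have $c_z(x)=c_w(x)\ge c_v(x)$. On $\Omega_1$, as above,
$$G_z-G_v\ge\tfrac14d^{0.45}+W_{\xi-h}\circ r-2(2d)^{0.2}\quad\text{on }[y_1,y_2].$$
Lemma 6 gives $L(z)\le L(v)<t$ on $\Omega_1$.

Let $\Omega_2$ be the event that $U_K\le y_1$, that $U_{N-K}\le y_2$, and that each rescaled end piece of $U$ lies below the corresponding piece of $w$. This event is independent of $\Omega_1$, and it implies $U\le z$.

The first two conditions in $\Omega_2$ hold if the three intervals cut out by $y_1,y_2$ contain $K$, $M$ and $K-1$ sample points. Let $\mathcal E_0$ be the energy of the linear interpolation of $w$ between its cut points. By Stirling's formula, this allocation has probability
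$$\frac{K}{N-y_2}\cdot\frac{N!\,K^{2K}M^M}{K!^2\,M!\,N^N}\,e^{-\mathcal E_0}\ge\frac cK\,e^{-\mathcal E_0}.$$
Lemma 2 for the two end pieces and the additivity of the energy now give
$$\mathbb P(\Omega_2)\ge\exp\big(-\mathcal E(w)+\mathcal E(\bar w)-C\sqrt R\big).$$
Multiplying by (13) yields $\mathbb P(L(U)<t)\ge\exp(-I-C\sqrt{R\kappa})$. This proves (7) and Theorem 1. ∎

### 5.2 Proof of Corollary 1

Put $\Lambda=B(C_1+C_2)$ and $s=u/N$. Let $\mathrm{KL}(Q\|P)\le s$, and write $F_Q$ and $\mathrm S(Q)$ for the distribution function and SRM of $Q$.

The cumulative functions of $\sum_ka_k\delta_{k/N}$ and $\varphi(\beta)\,d\beta$ differ by at most $C(C_1+C_2)(1/m+1/n)$. Integration by parts gives
$$|T(Q)-\mathrm S(Q)|\le C\Lambda(1/m+1/n).$$

Let $\zeta$ be the primitive of $\varphi\circ F$ on $[-B,B]$ with $\int\zeta\,dP=0$. It satisfies $\int\zeta^2dP=\sigma^2$ and $\|\zeta\|_\infty\le2\Lambda$. The Lipschitz condition and Pinsker's inequality give
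$$\mathrm S(Q)-\mathrm S=\int_{-B}^B\int_{F_Q(x)}^{F(x)}\varphi(\beta)\,d\beta\,dx=\int\zeta\,dQ+O(\Lambda s).$$

Bernstein's bound on the moment generating function and the variational formula for entropy [6] give $\pm\int\zeta\,dQ\le\sigma\sqrt{2s}+C\Lambda s$.

This value is attained up to $C\Lambda s$. If $\sigma\le2\|\zeta\|_\infty\sqrt{2s}$, take $Q=P$. Otherwise put $\theta=\|\zeta\|_\infty\sqrt{2s}/\sigma<1/2$ and
$$dQ=\big(1\pm(1-\theta)\sqrt{2s}\,\zeta/\sigma\big)\,dP.$$
Then $\mathrm{KL}(Q\|P)\le s(1-\theta)^2(1+\theta)\le s$ and $\pm\int\zeta\,dQ=\sigma\sqrt{2s}-2\|\zeta\|_\infty s$.

Consequently,
$$\sup\{\pm(T(Q)-\mathrm S):\mathrm{KL}(Q\|P)\le s\}=\sigma\sqrt{2u/N}+O\big(\Lambda(u/n+1/m)\big).$$
We have $I_\pm(\epsilon)\ge u$ for $\epsilon$ above this supremum, and $I_\pm(\epsilon)\le u$ for $\epsilon$ below it. Theorem 1 completes the proof. ∎

### 5.3 Proof of Corollary 2

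Since $\varphi$ is regular, (4) reduces the claim to the asymptotics of $I_+(\epsilon)$. We use (6) and index configurations from the top, so that
$$L(v)=n^{-\gamma}\sum_k\omega_k\bar q(v_k/N),\qquad \bar q(s)=q(1-s).$$
As $s\to0$, we have $\bar q(s)\sim B\log^{1/p}(1/s)$ in case (i), and $\bar q(s)=s^{-1/\rho+o(1)}$ in case (ii).

*Lower bound on $I_+$.* Fix $\theta>0$. Let $\mathcal E(v)\le u$, where $u=\theta n^{\gamma p}$ in case (i) and $u=\theta\log n$ in case (ii). Jensen's inequality gives $kf(v_k/k)\le u$. Hence $v_k\ge ke^{-1-u/k}$, and $v_k/k\to1$ uniformly over $k>k_1:=\lceil u\log n\rceil$.

For any fixed $\lambda\in(0,1)$, the terms with $k>k_1$ eventually sum to at most $\int_{k_1/n}^1\bar q(\lambda s)\gamma s^{\gamma-1}ds$. Since $k_1=o(n)$, letting $\lambda\uparrow1$ shows that they contribute at most $\mathrm S+o(1)$.

In case (ii), the other terms contribute at most $(k_1/n)^\gamma(Ne^{1+u})^{1/\rho+o(1)}$. This tends to zero if $\theta<\rho\gamma-1$, and then $I_+(\epsilon)\ge u$ for large $n$.

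In case (i), let $k_0=\lfloor u/\log^2n\rfloor$. The terms with $k_0<k\le k_1$ contribute at most $(k_1/n)^\gamma O(\log^2n)=o(1)$. Since $-\log v_k\le1+f(v_k-v_{k-1})$, we have $\sum_{k\le k_0}\log(N/v_k)\le(1+o(1))u$. By Hölder's inequality, the terms with $k\le k_0$ contribute at most $B\|\omega\|_{p^*}\theta^{1/p}+o(1)$. The norm is finite because $\gamma p<1$. Thus $I_+(\epsilon)\ge u$ for large $n$ whenever $B\|\omega\|_{p^*}\theta^{1/p}<\epsilon$.

*Upper bound on $I_+$.* Fix $j$ and keep $v_k=k$ for $k>j$. These terms contribute at least $\mathrm S-o(1)$ by Fatou's lemma. The lemma applies because $\mathbb E(-X)_+<\infty$ and $\bar q(k/N)\ge q((1-s)/2)$ for $s\in((k-1)/n,k/n)$.

In case (ii), take $j=1$ and $v_1=n^{-\theta}$ with $\theta>\rho\gamma-1$. Then $\mathcal E(v)\le\theta\log n$ and $L(v)\to\infty$.

In case (i), take $v_k=\exp(-\theta_kn^{\gamma p})$ for $k\le j$, where $\theta_1>\dots>\theta_j>0$. Then
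$$\mathcal E(v)\sim n^{\gamma p}\sum_{k\le j}\theta_k,\qquad \liminf_n L(v)\ge\mathrm S+B\sum_{k\le j}\omega_k\theta_k^{1/p}.$$
Since $\omega$ is decreasing, such choices approach equality in Hölder's inequality. ∎

## 6 Conclusions

For every loss distribution, the error probability of an SRM estimate with non-negative weights is governed by the entropy rate (2). The square roots of the two exponents differ by at most $C\sqrt\kappa$, and this order is attained. We have not optimized $C$, so the theorem identifies the exponent but does not yet supply numerical confidence intervals. Two natural next problems are to find a practical value of $C$ and to allow weights of both signs.

## Appendix A. Proofs of Lemmas 1–5

### A.1 Proof of Lemma 1

Put $\delta=R^{-1/2}$ and
$$\Gamma^*(x)=\int_0^\infty e^{-xf(z)}\,\frac{dz}z=\Gamma(x)e^xx^{-x}.$$
This function is within constant factors of $x^{-1/2}+x^{-1}$. The average $\bar e$ of $j$ exponentials has density $e^{-jf(z)}/(z\Gamma^*(j))$. Therefore
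$$\mu_j:=\mathbb E\,e^{(1-\delta)jf(\bar e)}=\frac{\Gamma^*(\delta j)}{\Gamma^*(j)}\le C\big(R^{1/4}+\sqrt{R/j}\big).$$
This proves the second assertion.

For the first, we use the classical description of the convex minorant of a walk with i.i.d. continuous increments [1, Section 2]. Its faces, taken without order, have the cycle lengths of a uniform permutation of $b$ elements. Given the lengths, the increments are independent, and a face of length $j$ has the increment of a $j$-step walk. The expectation in the lemma therefore equals
$$\sum_{\sum_jjl_j=b}\ \prod_j\frac{(\mu_j/j)^{l_j}}{l_j!}\le\exp\Big(\sum_{j\le b}\frac{\mu_j}j\Big)\le\exp\big(CR^{1/4}\log R+C\sqrt R\big).\qquad∎$$

### A.2 Proof of Lemma 2

We use the connection between order statistics and parking functions [15], together with the standard cyclic rotation argument.

Passing to the convex minorant increases neither $v$ nor its energy. So assume that the spacings satisfy $x_1\le\dots\le x_b$, and call the intervals $(v_{i-1},v_i]$ *cells*.

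A map $\pi:\{1,\dots,g\}\to\{1,\dots,g\}$ is a *parking function* if $Z_j:=\#\{i:\pi(i)\le j\}-j\ge0$ for all $j$. Let $P_b$ be the probability that the cell labels of $b$ independent uniform points form a parking function. On this event, the smallest $b-1$ points lie below $v$. A union bound over the label of the largest point gives $\mathbb P(U\le v)\ge P_b/b$.

By the Dvoretzky–Kiefer–Wolfowitz inequality [13], a uniformly random map on $g$ elements has $\max_j|Z_j|>\sqrt g$ with probability at most $2e^{-2}<1/2$. Rotating the labels to start after a minimum of $Z$ turns any map into a parking function, and each parking function arises from at most $g$ maps. Hence at least $g^{g-1}/2$ parking functions have $\max_jZ_j\le2\sqrt g$.

Consider $g$ consecutive cells, relabelled $1,\dots,g$, over which $\log x_j$ increases by a total of $\Delta$. For each of these parking functions, summation by parts gives
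$$\sum_i\log x_{\pi(i)}=\sum_j\log x_j-\sum_{j<g}Z_j\log\frac{x_{j+1}}{x_j}\ge\sum_j\log x_j-2\sqrt g\,\Delta.$$

Now split all the cells into consecutive groups, with sizes $g_l$ and increases $\Delta_l$. Assign exactly $g_l$ points to group $l$, and use the above parking functions within it. This gives
$$P_b\ge\frac{b!}{b^b}\,e^{-\mathcal E(v)}\prod_l\frac{g_l^{g_l-1}}{2\,g_l!}\,e^{-2\sqrt{g_l}\Delta_l}\ge\exp\Big(-\mathcal E(v)-C\sum_l\big(1+\log g_l+\sqrt{g_l}\,\Delta_l\big)\Big).$$
It remains to choose groups for which the last sum is $O(\sqrt R)$.

Let $i^*=\min(i,b+1-i)$. Monotonicity of the spacings gives $f(x_i)\le R/i^*$. Since $|\log x|\le f(x)+\sqrt{2f(x)}$,
$$|\log x_i|\le R/i^*+\sqrt{2R/i^*}.$$
Make each cell with $i^*\le\sqrt R$ its own group. These groups contribute at most $2\sqrt R$.

For $\lambda=1,2,4,\dots$, put $\theta=\min(\sqrt\lambda,R^{1/4})$. In each half of the index range, split the cells with $\lambda\sqrt R<i^*\le2\lambda\sqrt R$ into at most $C\sqrt R/\theta$ groups of size at most $\lceil\lambda\theta\rceil$. Their increases sum to at most $C(\sqrt R/\lambda+R^{1/4}/\sqrt\lambda)$. Their contribution is therefore at most
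$$C\big(\sqrt{R/\lambda}+R^{1/4}\big)\log(2\lambda)+C\sqrt R\,\lambda^{-1/4}+CR^{3/8}.$$
There are $O(\log R)$ relevant values of $\lambda$, and these contributions sum to $O(\sqrt R)$. Finally, $\log b\le C\sqrt R$. ∎

### A.3 Proof of Lemma 3

(i) We use the following theorem of Mason and van Zwet [12]. One can couple $j$ uniform points of $[0,1]$, with counting function $H$, to a Brownian bridge $\mathbb B$ so that
$$\mathbb P\Big(\sup_{\min(s,1-s)\le z/j}|H(s)-js-\sqrt j\,\mathbb B(s)|>C\log z+x\Big)\le Ce^{-cx}$$
for all $1\le z\le j$ and $x>0$.

Apply this to the $M-1$ interior points of $\bar U/M$, independently of the ends. Let $W(r)=\sqrt M\,\mathbb B(r/M)$, and let $\xi$ be the vector of its unit increments. Note that $|D_{\bar U}(r)-H(r/M)+(M-1)r/M|\le2$.

For each $z=2^iK\le N/2$ with $i\ge0$, consider the set $\{r:d(K+r)\le2z\}$. On this set:

- the coupling error exceeds $z^{0.2}/4$ with probability at most $Ce^{-cz^{0.2}}$;
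- $|W|$ exceeds $z^{0.55}/2$ with probability at most $Ce^{-cz^{0.1}}$;
- $|W-W_\xi|$ exceeds $z^{0.2}/4$ with probability at most $Cze^{-cz^{0.4}}$.

The last two bounds follow from the Brownian maximal inequality. Outside these events, replacing $\sqrt{M-1}$ by $\sqrt M$ changes the path by at most $|W|/M\le1$, and $\mathcal G$ holds. Since $K^{0.1}\ge R^2$, the probabilities sum to at most $e^{-cR^2}$.

(ii) Split $[0,M]$ at integers into blocks with lengths between $R^4$ and $3R^4$. Regard $h$ as a step function. Let $\theta$ be the blockwise average of $h$ in the first assertion, and of $D_{\bar w}'$ in the second.

By Cauchy–Schwarz or (5), respectively, $\|\theta\|_\infty\le CR^{-3/2}$, and averaging changes the integrated path by at most $CR^{5/2}\le K^{0.2}-1$. Also,
$$\eta(1+\theta)=\tfrac12\theta^2\big(1+O(R^{-3/2})\big).$$

In the first assertion, let $\bar w_k$ be the point where $\int_0^r(1+\theta)$ reaches $k$. Then $G_{\bar w}$ is within $1$ of this integral, and Jensen's inequality gives $\mathcal E(\bar w)\le\int\eta(1+\theta)\le|h|^2/2+1$.

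In the second, take $h=\theta$ and use $\int\eta(1+\theta)\le\mathcal E(\bar w)$. ∎

### A.4 Proof of Lemma 4

All covariances of the bridge $W_\xi$ are non-negative. Write the integral constraint as $\langle e,g\rangle\ge0$, where $e\in\mathbb H$ is a unit vector, or $e=0$ if the constraint is void. Then $W_e(i)=\mathrm{Cov}(W_\xi(i),\langle e,\xi\rangle)\ge0$. Let $\mathcal J$ be the set of $j$ for which $[2^j,2^{j+1})$ is one of the ranges that are met.

(i) For $j\in\mathcal J$, define $t_j\in\mathbb H$ by $W_{t_j}(r)=\min\{1,2^{-j}r,2^{-j}(M-r)\}$. Let $m_j$ be the maximum of $|W_\xi(i)|$ over $\min(i,M-i)<2^{j+1}$. Then
$$\mathbb E\,m_j^2\le C2^j,\qquad \langle t_j,t_l\rangle=2^{1-\max(j,l)}.$$
The vector $h_0=\sum_{j\in\mathcal J}m_jt_j+\langle e,\xi\rangle_+e$ belongs to $\xi+\mathcal C$, and
$$\mathbb E|h_0|^2\le C+C\sum_{j,l\in\mathcal J}2^{-|j-l|/2}\le CJ.$$
The least norm in $\xi+\mathcal C$ equals $\mathrm{dist}(-\xi,\mathcal C)$, a 1-Lipschitz function of $\xi$. By Gaussian concentration [6], it exceeds its mean by more than $\sqrt{2x}$ with probability at most $e^{-x}$.

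(ii) By Brownian scaling, the bridge is positive throughout $[2^j,2^{j+1}]\cap[0,M/2]$ with probability at least $c$. The same holds for the reflected interval. Slepian's inequality [17] says that orthant probabilities of a centered Gaussian vector increase with the covariances when the variances are fixed. Comparing with independent groups of constraints gives
$$\mathbb P(\xi\in\mathcal C)\ge c^{2J}/2.$$
With $\Phi$ the standard normal distribution function, the Neyman–Pearson lemma gives
$$\mathbb P(\xi-h\in\mathcal C)\ge\Phi\big(\Phi^{-1}(\mathbb P(\xi\in\mathcal C))-|h|\big)\ge\Phi(-|h|-C\sqrt J).$$
The claim follows from $\Phi(-x)\ge e^{-(x+2)^2/2}$ for $x\ge0$. ∎

### A.5 Proof of Lemma 5

Let $\psi=\min(d^{0.45},K^{-0.55}d)$ and $\Psi(y)=y+\psi(y)$. We have
$$|\psi'|\le K^{-0.55},\qquad\int_0^N\psi'=0,\qquad\int_0^N(\psi')^2\le CK^{-0.1}\le CR^{-2}.$$
In particular, $\Psi$ is an increasing bijection of $[0,N]$. Put $v_k^-=\Psi^{-1}(v_k)\le v_k$.

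The increasing functions $G_{v^-}$ and $G_v\circ\Psi$ both take the value $k$ at $v_k^-$, so they differ by at most $1$. When $d(y)\ge K/2$, we have $\psi(y)\ge d(y)^{0.45}/2\ge cR^9$. By (5),
$$G_{v^-}(y)-G_v(y)\ge\psi(y)-\sqrt{2R\psi(y)}-R-1\ge\tfrac14d(y)^{0.45}.$$

For the energy, let $\chi=\log\Psi'\circ\Psi^{-1}$. Jensen's inequality on each spacing gives $\mathcal E(v^-)-\mathcal E(v)\le\int\chi G_v'$. The inequality $gz\le\eta(g)+e^z-1$ and a change of variables give
$$R\int\chi G_v'\le\mathcal E(v)+\int\big((1+\psi')^R-1\big)(1+\psi')\le R+CR^2\int(\psi')^2\le R+C.$$
Hence $\mathcal E(v^-)\le\mathcal E(v)+2$ for large $R_0$. ∎

## Appendix B. Proofs of Propositions 1 and 2

### B.1 Proof of Proposition 1

The first claim follows from $d_k\le n/2$.

(i) Apart from $l=1$ and $l=n$, every index with $a_l>0$ has $\min(l,n-l)\ge n/m-1$. If $C\le d_k\le n/(4m)$, then $A$ is constant on the window in (3), so $k$ is flat with $\alpha_k=0$. The other values of $d_k$ meet $O(\log2m)$ dyadic ranges.

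(ii) Suppose that $d_k\le\beta_0n/4$ and that $d_k$ exceeds a sufficiently large constant depending on $D$. By regularity and Grönwall's inequality,
$$\varphi(\beta)=\varphi(k/n)\big(1+O(Dd_k^{-0.4})\big)\quad\text{for }|n\beta-k|\le2d_k^{0.6}.$$
Take $\alpha_k=\varphi(k/n)/n$. For the plug-in weights, the left side of (3) is at most $CD\alpha_kd_k^{0.2}$.

For the trapezoidal weights, the number of grid points between $k/n$ and $l/n$ is $m|l-k|/n+O(1)$. This adds an error of at most $C\alpha_kn/m$.

Thus $k$ is flat once $d_k^{0.2}\ge CD$ and, in the trapezoidal case, $d_k^{0.4}\ge Cn/m$. Counting the remaining dyadic ranges proves the claim. ∎

### B.2 Proof of Proposition 2

(i) Let $X$ be uniform on $\{1,\dots,m\}$, and put $k_j=\lceil nj/m\rceil$. With probability tending to one, $X_{(1)}=1$, $X_{(n)}=m$, and $X_{(k_j)}\in\{j,j+1\}$ for $0<j<m$. Choose $\mathrm S+\epsilon$ to be $1/(2m)$ below the value that the estimate takes when every $X_{(k_j)}$ equals $j+1$.

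By the central limit theorem for uniform order statistics, the probability of exceeding this threshold tends to
$$\mathbb P\big(\mathbb B(j/m)>0\text{ for all }0<j<m\big).$$
This equals $1/m$, because exactly one cyclic rotation of the $m$ exchangeable increments has positive interior partial sums.

The configuration that interpolates linearly through the points $v_{k_j}=k_j+2$ exceeds the threshold for large $n$, and its energy is $O(m/n)$. Hence $I_+(\epsilon)\to0$, and the gap tends to $\sqrt{\log m}$.

(ii) Let $n$ be even, so that the weights are $2/n$ on the upper half of the sample. Let $X=(E-1-\log N)_+$, where $E$ is standard exponential. Indexing from the top,
$$\tfrac n2L(v)=\sum_{k\le n/2}(-1-\log v_k)_+\le\sum_kf(v_k-v_{k-1})=\mathcal E(v).$$
The event $\{n\widehat{\mathrm S}/2>t\}$ therefore has $t\le I_+<\infty$.

As $n\to\infty$, the variable $n\widehat{\mathrm S}/2$ converges in law to a sum of a Poisson$(1/e)$ number of standard exponentials. Keeping only the term with $k=\lceil\sqrt{t/e}\rceil$ summands shows that the limiting probability is at least
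$$e^{-1/e}\,\frac{e^{-k}}{k!}\cdot\frac{e^{-t}t^{k-1}}{(k-1)!}=\exp\big(-t+(2+o(1))\sqrt{t/e}\big)\qquad(t\to\infty).$$
Since $e^{-1/2}>1/2$, the gap exceeds $1/2$ for each large $t$ and all sufficiently large even $n$. ∎
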